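\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LD}{\Lambda_{D,sub}}
\newcommand{\qed}{\hfill$\blacksquare$}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{\Large\bf A Short Proof of the Control Function Characterization of Influence Functions in Case-Control Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a secondary outcome is regressed on covariates in a case-control sample, a model for the primary disease can be used to improve on inverse probability weighting (IPW). The main theorem of Sofer, Cornelis, Kraft and Tchetgen Tchetgen describes all influence functions for this problem: each is an IPW term, minus a control function, plus the projection of that control function on the tangent space of the disease model. We give a short proof that covers all links and disease models at once. One identity shows that these functions, once normalized, are influence functions. One explicit family of bounded perturbations, built from the sign of a residual, shows that there are no others. The optimal control function and the efficient influence function then follow in a few lines. They agree with the original formulas when the disease risk is known. When it is estimated, the original expressions for the optimal influence functions lack a projection term, which we supply.
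\end{abstract}

\noindent KEY WORDS: Case-control study; Control function; Influence function; Secondary outcome.

\section{Introduction}

A case-control sample over-represents people with the disease under study. Any other outcome associated with that disease is therefore distorted in the sample, and its population regression on covariates cannot be estimated by ordinary methods.

Richardson et al.\ (2007) and Monsees et al.\ (2009) removed the distortion by IPW. Tchetgen Tchetgen (2014) instead modeled the difference between the outcome means of cases and controls. Sofer, Cornelis, Kraft and Tchetgen Tchetgen (2014), hereafter SCKT, added to the IPW equation a control function built from a model for disease risk. Their Theorem 1, on which their efficiency results rest, says that this construction accounts for every influence function of the regression parameter. Their proof parameterizes the control function separately for the identity and log links, differentiates it along a submodel in each case, and then projects. That calculation starts from a function of the stated form, and so does not by itself exclude influence functions of other forms. We refer throughout to the statements and proofs in the arXiv version of SCKT.

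General theory offers another route. Tsiatis (2006, Chapter 4) derived the influence functions under a single conditional mean restriction, and Li (2024) combined such restrictions when they concern different factors of the likelihood. Van der Laan and Robins (2003, Lemma 1.7), and recently Phung and Shpitser (2026), treated an intersection of models by adding the orthogonal complements of their tangent spaces. In our problem both restrictions involve the disease risk. One would have to prove that the tangent space of the intersection is the intersection of the tangent spaces, and then deal with the closure of the sum. Hristache and Patilea (2011, proof of Theorem 1) carried out the first step for conditional moment models. They corrected a bounded function by multiples of auxiliary bounded functions, whose existence and uniform nondegeneracy they assumed, and finished with an approximation argument.

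We borrow their idea of a bounded correction, and take the auxiliary function to be the centered \emph{sign} of the residual of the outcome given covariates and disease status. With this choice the correction is automatically bounded and leaves the disease risk unchanged. Orthogonality to the resulting scores then gives a formula for the influence function directly. We do not parameterize or differentiate the control function, distinguish between links, or compute the tangent space of the full model.

Section 2 sets out the model. Section 3 states the theorem and its consequences for efficiency, and Section 4 comments on the argument. Proofs are in the Appendix, where Section A.2 contains the whole proof of the main theorem.

\section{Model}

Let $D\in\{0,1\}$ be disease status, $Y$ the secondary outcome and $X$ the covariates. A member of the population is selected ($S=1$) with known probability $\pi(D)>0$, whatever the values of $Y$ and $X$. We observe independent copies of $(Y,X,D)$ from its law $Q$ given $S=1$, so the factor $S$ in the formulas of SCKT equals one. As in their proof, $\pi$ is held fixed across the model and the law of $X$ is unrestricted.

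Write $\E$ for expectation under $Q$, $\E^*$ for expectation in the population, and $W=1/\pi(D)$. Let $p(X)=\E^*(D|X)$ and $p_{cc}(X)=\E(D|X)$. By Bayes' rule,
\[
\E^*(f|X)=\frac{\E(Wf|X)}{\E(W|X)},\qquad \logit p_{cc}(X)=\logit p(X)+\log\frac{\pi(1)}{\pi(0)}.
\]
In particular, $p$ and $p_{cc}$ determine each other. For a link $g$ and a regression function $\mu$, put $m(X;\beta)=g^{-1}\{\mu(X;\beta)\}$, where $\beta\in\mathbb{R}^q$. The model $\M$ consists of the laws $Q$ for which
\begin{equation}\label{model}
\E\big[W\{Y-m(X;\beta)\}\,\big|\,X\big]=0\ \text{ for some }\beta,\qquad\text{and}\qquad p\in\mathcal P .
\end{equation}
The disease model $\mathcal P$ may be parametric, semiparametric or nonparametric. We take $\beta$ to be identified, $m$ to be differentiable in $\beta$, and $0<p(X)<1$ and $\E(Y^2|X)<\infty$ almost surely.

Let $m$ and $\dot m$ denote $m(X;\beta)$ and its gradient at the true $\beta$, and put $N=\E(W|X)\,\dot m$. We split the weighted residual $R=W(Y-m)$ as
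\[
R=e+u,\qquad e=W\{Y-\E(Y|X,D)\},\qquad u=W\{\E(Y|X,D)-m\}.
\]
Then $\E(e|X,D)=0$, while $u$ is a function of $(X,D)$ with $\E(u|X)=0$.

\section{Semiparametric theory}

\subsection{Influence functions}

Let $\mathcal L_2^0$ be the space of square integrable functions with mean zero under $Q$. A \emph{regular submodel} is a path $Q_t$ in $\M$ with $Q_0=Q$ that is differentiable in quadratic mean at $t=0$ with score $s$, along which $\beta$ has a derivative $\dot\beta$, and along which the mean restriction in (\ref{model}) may be differentiated under the integral sign. The last requirement, which SCKT also impose, reads
\begin{equation}\label{score}
\E(Rs|X)=N^T\dot\beta .
\end{equation}
An \emph{influence function} for $\beta$ is a $q$-vector $\psi$ with components in $\mathcal L_2^0$ such that
\begin{equation}\label{if}
\E(\psi s)=\dot\beta\qquad\text{for every regular submodel.}
\end{equation}
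This is the usual condition on the influence function of a regular and asymptotically linear (RAL) estimator (Newey, 1990; Bickel et al., 1993). The \emph{efficient} influence function is the common projection of all influence functions on the closed linear span of the scores. It has the smallest variance among them.

\subsection{Tangent spaces}

The \emph{disease score} of a regular submodel is its score for $D$ given $X$,
\[
s_D=\E(s|X,D)-\E(s|X).
\]
The tangent space $\LD$ is the closed linear span of the disease scores. As is implicit in treating $p$ as a nuisance parameter, we suppose that $\beta$ can be varied while $p$ stays fixed:
\begin{equation}\label{free}
\text{for each }b\in\mathbb{R}^q,\text{ some regular submodel has }\dot\beta=b\text{ and }s_D=0.
\end{equation}

The next lemma is not used in the proof of the main theorem. It checks (\ref{free}) from a moment condition, and confirms that $\LD$ is the tangent space one would compute from $\mathcal P$ alone. SCKT take both points for granted. Put
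\[
\gamma=\E(Y|X,D=1)-\E(Y|X,D=0),\qquad \rho_d=\E\big\{|Y-\E(Y|X,D)|\,\big|\,X,D=d\big\},
\]
and $\rho=\min(\rho_0,\rho_1)$.

\medskip
\noindent\textbf{Lemma 1.} \textit{Consider a real outcome with the identity link, or a count or positive outcome with the log link, and suppose that $\rho>0$ almost surely.}
\begin{enumerate}
\item[(a)] \textit{If $\sup_\beta\|\partial m(X;\beta)/\partial\beta\|/\rho$ is square integrable, the supremum being over a neighborhood of the true value, then (\ref{free}) holds.}
\item[(b)] \textit{Let $p_t$ be a path in $\mathcal P$ through $p$ for which the sample law of $(X,D)$, with the law of $X$ fixed, is differentiable in quadratic mean with score $z$. Suppose that $\gamma/\rho$ is bounded, or only that $\{\gamma(p_t-p)/(t\rho)\}^2$ is uniformly integrable as $t\to0$. Then some regular submodel has $\dot\beta=0$ and $s_D=z$.}
\end{enumerate}

For example, if $\zeta(X)$ is square integrable, the path $\logit p_t=\logit p+t\zeta$ has $|p_t-p|\le|t\zeta|/4$ and score
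\[
\zeta\,(D-p_{cc})=\pi(0)\,W\,\frac{p_{cc}}{p}\,\zeta\,(D-p).
\]
If $(1+\|X\|)(1+|\gamma|/\rho)$ is square integrable, part (b) applies to all bounded and all linear $\zeta$. This gives the nonparametric, logistic and partially linear logistic tangent spaces displayed in Section 3.2 of SCKT.

We write $\Pi(f)$ for the componentwise projection of $f$ on $\LD$, defined by its normal equations. Thus $\Pi(f)$ is the element of $\LD$, unique when it exists, such that $\E[\{f-\Pi(f)\}s_D]=0$ for every disease score. For square integrable $f$ it is the ordinary orthogonal projection.

\subsection{The influence functions for $\beta$}

For $q\times1$ functions $h_1(X)$ and $h_2(X,D)$, with $h_2$ such that the projection exists, let
\[
\Gamma=\bigg\{\frac{h_1(X)}{\pi(D)}\big[Y-g^{-1}\{\mu(X;\beta)\}\big]-\frac{h_2(X,D)}{\pi(D)}+\Pi\bigg(\frac{h_2(X,D)}{\pi(D)}\bigg):\ \E\bigg\{\frac{h_2(X,D)}{\pi(D)}\bigg|X\bigg\}=0\bigg\}\cap\mathcal L_2^0 ,
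\]
and let $J(h_1)=\E(h_1N^T)$. The following is Theorem 1 of SCKT, with its multiplicative constant made explicit.

\medskip
\noindent\textbf{Theorem 1.} \textit{The influence functions for $\beta$ in $\M$ are exactly the members of $\Gamma$ with $J(h_1)=I$. In particular, any member of $\Gamma$ with $J(h_1)$ invertible is an influence function up to the constant factor $J(h_1)^{-1}$.}

\medskip
The definition of $\Gamma$ asks only that the sum of the three terms be square integrable, which is why we defined $\Pi$ by its normal equations. The distinction disappears if
\begin{equation}\label{ratio}
\E(u^2|X)\le C\,\E(e^2|X)\qquad\text{for some constant }C .
\end{equation}
Indeed, for $\psi\in\Gamma$ the function $h_1e=\psi-\E(\psi|X,D)$ is square integrable. Under (\ref{ratio}) so is $h_1R$, and one may take $Wh_2=h_1R-\psi$. Theorem 1 holds with or without (\ref{ratio}).

\medskip
\noindent\textbf{Corollary 1.} \textit{If $p$ is unrestricted, every influence function has the IPW form $h_1(X)R$.}

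\subsection{The optimal control function for a fixed $h_1(X)$}

The factor $J(h_1)$ does not involve $h_2$, so for a fixed $h_1$ it is enough to compare variances within $\Gamma$.

\medskip
\noindent\textbf{Theorem 2.} \textit{Fix a function $h_1$ that occurs in $\Gamma$. Among the members of $\Gamma$ with this $h_1$, the variance is minimized by $h_2^{opt}=h_1(X)\{\E(Y|X,D)-m\}$. The minimizing member is unique and equals $h_1e+\Pi(h_1u)$.}

\medskip
This is the control function found in Theorem 2 of SCKT. They give the corresponding influence function as $h_1e$. That is correct when $p$ is known, as they suppose at the start of their proof, because then $\Pi=0$.

\subsection{The efficient influence function}

Let $\sigma^2=\E(e^2|X)$.

\medskip
\noindent\textbf{Theorem 3.} \textit{If $\beta$ has an influence function, then the efficient one is $J(h)^{-1}\{he+\Pi(hu)\}$ for a function $h=h_1^{opt}(X)$ that satisfies}
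\begin{equation}\label{opt}
\sigma^2h+\E\{u\,\Pi(hu)\,|\,X\}=N .
\end{equation}
\textit{If $\sigma>0$ and (\ref{ratio}) holds, it is the only solution for which $he$ is square integrable.}

\medskip
When $\sigma>0$, equation (\ref{opt}) can be solved directly in two cases, without (\ref{ratio}). If $p$ is known, then
\[
h_1^{opt}=\frac{N}{\sigma^2}=\E^*\bigg\{\frac{\var(Y|X,D)}{\pi(D)}\bigg|X\bigg\}^{-1}\dot m ,
\]
and the efficient influence function is proportional to $h_1^{opt}e$. This is the formula in Theorem 3 of SCKT, with their derivative of $\E(Y|X,D;\beta)$ averaged over the population law of $D$ given $X$. The averaging changes nothing for the identity link. For the log link it is needed to make $h_1^{opt}$ a function of $X$ alone.

If $\mathcal P$ is parametric, let $z$ be a vector of disease scores that form a basis of $\LD$, and let $K=\E(uz|X)$. Then $\Pi(hu)=Az$, where $A\,\E(zz^T)=\E(hK^T)$. Substitution in (\ref{opt}) gives
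\[
h_1^{opt}=\frac{N-AK}{\sigma^2},\qquad A=\E\bigg(\frac{NK^T}{\sigma^2}\bigg)\bigg\{\E(zz^T)+\E\bigg(\frac{KK^T}{\sigma^2}\bigg)\bigg\}^{-1}.
\]
These expectations are finite by (\ref{free}) and the bound $|N^T\dot\beta-\E(us_D|X)|\le\sigma\,\E(s^2|X)^{1/2}$, which follows from (\ref{score}).

The term $\Pi(hu)$ is absent from Theorems 2 and 3 of SCKT, and it cannot be dropped when $p$ is unknown. To see this, let $X$ be independent of $(Y,D)$, and let $Y-D$ be standard normal and independent of $D$. Use the models $m(X;\beta)=\beta$ and $\logit p(X)=\alpha$. Their formula gives a constant multiple of $W(Y-D)$. Varying $\alpha$ with the law of $Y-D$ fixed is a regular submodel with $s=D-p_{cc}$ and $\dot\beta=p(1-p)\neq0$. But $\E\{W(Y-D)s\}=0$, so no multiple of $W(Y-D)$ satisfies (\ref{if}).

\section{Discussion}

The disease model constrains only the law of $D$ given $X$. A violation of the mean model can be repaired by changing only the law of $Y$ given $(X,D)$. The obvious direction for the repair is the residual $e$, but $e$ is unbounded, and the coefficient of the repair has a conditional variance in its denominator. With the sign of $e$, the coefficient for a perturbation $f$ becomes $\E(ef|X)/\E(|e|\,|\,X)$, which never exceeds $\sup|f|$ in absolute value. This is why the proof of Theorem 1 needs no truncation and no bounds on conditional variances, and why it treats continuous and discrete outcomes alike.

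Our results concern influence functions in the sense of (\ref{if}). For the construction and computation of control function estimators we refer to SCKT.

\appendix
\section*{Appendix}
\section{Mathematical derivations}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection{The tangent space of the disease model: proof of Lemma 1}

We treat both parts together. Let $m_t=m(X;\beta+tb)$, with $p_t=p$ and $z=0$ in (a), and $b=0$ in (b). Let $k_t(X,D)$ be the likelihood ratio, under $p_t$ against $p$, of the sample law of $D$ given $X$. Put $v=\sgn e-\E(\sgn e|X,D)$, so that $|v|\le2$, $\E(v|X,D)=0$ and $\E(ev|X,D)=\E(|e|\,|\,X,D)$. Define
\[
a_t=-\frac{\E\{k_tW(Y-m_t)|X\}}{\E(k_t|e|\,|\,X)}=\frac{m_t-m-\gamma(p_t-p)}{p_t\rho_1+(1-p_t)\rho_0}.
\]
On $G_t=\{|a_t|\le1/2\}$, give $Q_t$ the density $k_t(1+a_tv)$ with respect to $Q$. Off $G_t$, give $(X,D)$ the density $k_t$, and draw $Y$ from a normal, Poisson or exponential law with mean $m_t$, according to the type of outcome. Then $Q_t$ has disease risk $p_t$ and population mean $m_t$, so $Q_t\in\M$.

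By the first expression for $a_t$,
\[
a_t/t\ \to\ \dot a=\{N^Tb-\E(uz|X)\}\big/\E(|e|\,|\,X)\qquad\text{in probability}.
\]
By the second expression and the hypotheses, $(a_t/t)^2$ is uniformly integrable. When $\gamma/\rho$ is bounded, this holds because $(p_t-p)^2/t^2$ is at most a constant times $\E\{(\sqrt{k_t}-1)^2|X\}/t^2$, which converges in $L_1$. Hence $a_t/t\to\dot a$ in $L_2$, and $Q_t(G_t^c)=Q(G_t^c)=o(t^2)$. On $G_t$,
\[
\frac{\sqrt{k_t(1+a_tv)}-1}{t}=\frac{\sqrt{k_t}-1}{t}\,\sqrt{1+a_tv}+\frac{a_t}{t}\,\frac{v}{1+\sqrt{1+a_tv}}.
\]
In each product the first factor converges in $L_2$, and the second is bounded and converges in probability. So $Q_t$ is differentiable in quadratic mean with score $s=z+\dot av$. Finally, $s_D=z$ and $\E(Rs|X)=\E(uz|X)+\dot a\,\E(|e|\,|\,X)=N^Tb$, which is (\ref{score}). \qed

\subsection{Proof of Theorem 1}

\noindent\textbf{Step 1.} We show that every influence function $\psi$ has the form
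\begin{equation}\label{form}
\psi=h_1(X)R+r(X,D),\qquad \E(r|X)=0.
\end{equation}
Let $c=\E(|e|\,|\,X)$ and $v=\sgn e-\E(\sgn e|X,D)$. Ratios with denominator $c$ are set to zero where $c=0$; there $e=0$ almost surely. For a bounded function $f(Y,X,D)$, put
\[
s=\{f-\E(f|X,D)\}+\{\E(f|X)-\E f\}-\frac{\E(ef|X)}{c}\,v .
\]
Since $|\E(ef|X)|\le c\sup|f|$, the function $s$ is bounded. It has mean zero, so $dQ_t=(1+ts)\,dQ$ defines, for small $t$, a path of probability laws with score $s$.

This path leaves $p$ unchanged, because $\E(s|X,D)=\E(f|X)-\E f$ does not depend on $D$. It also preserves the mean restriction with the same $\beta$, because $\E(Rv|X)=\E(ev|X)=c$ and therefore
\[
\E(Rs|X)=\E(ef|X)+0-\E(ef|X)=0 .
\]
So it is a regular submodel with $\dot\beta=0$.

Put $h_1=\E(\psi v|X)/c$. Then $\E\|h_1e\|\le2\E\|\psi\|<\infty$. By (\ref{if}) and iterated expectations,
\[
0=\E(\psi s)=\E\big[f\,\{\psi-\E(\psi|X,D)+\E(\psi|X)-h_1e\}\big].
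\]
As $f$ is arbitrary, the expression in braces vanishes. Its conditional mean given $X$ is $\E(\psi|X)$, which therefore vanishes too. Thus $\psi=h_1e+\E(\psi|X,D)$, and this is (\ref{form}) with $r=\E(\psi|X,D)-h_1u$.

\medskip
\noindent\textbf{Step 2.} We determine which square integrable functions of the form (\ref{form}) are influence functions. For any regular submodel, (\ref{score}) gives
\[
\E(\psi s|X)=h_1N^T\dot\beta+\E(rs_D|X).
\]
The submodels in (\ref{free}) show that $h_1N^T$ is integrable. Hence\footnote{Both $r$ and $s_D$ are multiples of $D-p_{cc}$ by functions of $X$. Each component of $rs_D$ thus has one sign given $X$, and is integrable as soon as its conditional mean is.}
\[
\E(\psi s)=J(h_1)\dot\beta+\E(rs_D).
\]
Taking first the submodels in (\ref{free}) and then arbitrary ones, we see that (\ref{if}) holds if and only if $J(h_1)=I$ and $\E(rs_D)=0$ for every disease score. The latter condition says that $\Pi(r)=0$.

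Every $r=-Wh_2+\Pi(Wh_2)$ with $\E(Wh_2|X)=0$ satisfies $\E(r|X)=0$ and $\Pi(r)=0$. Conversely, any $r(X,D)$ with these two properties has that form, with $h_2=-r/W$. So the influence functions are exactly the members of $\Gamma$ with $J(h_1)=I$. \qed

\subsection{Proof of Corollary 1}

The path in Step 1 no longer needs to preserve $p$. Repeat that step with conditioning on $X$ in place of $(X,D)$, and with $R$ in place of $e$. The expression in braces becomes $\psi-h_1R$, and it vanishes as before. \qed

\subsection{Proof of Theorem 2}

Let $\psi=h_1R+r\in\Gamma$. The function $\bar\psi=\E(\psi|X,D)=h_1u+r$ is square integrable. Since $\Pi(r)=0$, the projection $\Pi(h_1u)$ exists and equals $\Pi(\bar\psi)$. Therefore
\[
\psi=\{h_1e+\Pi(h_1u)\}+\{\bar\psi-\Pi(\bar\psi)\}.
\]
The first term is the member of $\Gamma$ with $Wh_2=h_1u$, that is, with $h_2=h_2^{opt}$. The second is a function of $(X,D)$ orthogonal to $\LD$, so it is uncorrelated with the first. The variances add. \qed

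\subsection{Proof of Theorem 3}

Let $\psi$ be the efficient influence function. Its variance $V$ is invertible by (\ref{if}) and (\ref{free}). By Theorems 1 and 2, $\psi=h_1e+\Pi(h_1u)$ with $J(h_1)=I$. By (\ref{score}) and (\ref{if}), every score satisfies
\[
\E(Rs|X)=N^T\E(\psi s).
\]
This identity is linear in $s$, and it passes to $L_2$ limits because $\E(Rs|X)^2\le\E(R^2|X)\,\E(s^2|X)$. It therefore holds for the components of $\psi$, which gives
\[
VN=\E(R\psi|X)=\sigma^2h_1+\E\{u\,\Pi(h_1u)|X\}.
\]
So $h=V^{-1}h_1$ solves (\ref{opt}), $J(h)=V^{-1}$, and $\psi=J(h)^{-1}\{he+\Pi(hu)\}$.

For uniqueness, let $\delta$ be the difference of two solutions, with $\delta e$ square integrable. Under (\ref{ratio}), $\delta u$ is square integrable as well. Multiply the difference of the two equations by $\delta^T$ and take expectations. This gives $\E(\sigma^2\|\delta\|^2)+\E\|\Pi(\delta u)\|^2=0$, so $\delta=0$. \qed

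\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). \textit{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
\item Hristache, M. and Patilea, V. (2011). Semiparametric efficiency bounds for seemingly unrelated conditional moment restrictions. arXiv:1111.6428.
\item Li, H. H. (2024). Efficient estimation and data fusion under general semiparametric restrictions on outcome mean functions. arXiv:2406.06941.
\item Monsees, G. M., Tamimi, R. M. and Kraft, P. (2009). Genome-wide association scans for secondary traits using case-control samples. \textit{Genetic Epidemiology} \textbf{33}, 717--728.
\item Newey, W. K. (1990). Semiparametric efficiency bounds. \textit{Journal of Applied Econometrics} \textbf{5}, 99--135.
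\item Phung, T. and Shpitser, I. (2026). A characterization of the orthocomplement of the tangent space of semiparametric Markov models. arXiv:2607.23439.
\item Richardson, D. B., Rzehak, P., Klenk, J. and Weiland, S. K. (2007). Analyses of case-control data for additional outcomes. \textit{Epidemiology} \textbf{18}, 441--445.
\item Sofer, T., Cornelis, M. C., Kraft, P. and Tchetgen Tchetgen, E. J. (2014). Control function assisted IPW estimation with a secondary outcome in case-control studies. arXiv:1407.4413. A later version appeared in \textit{Statistica Sinica} \textbf{27} (2017), 785--804.
\item Tchetgen Tchetgen, E. J. (2014). A general regression framework for a secondary outcome in case-control studies. \textit{Biostatistics} \textbf{15}, 117--128.
\item Tsiatis, A. A. (2006). \textit{Semiparametric Theory and Missing Data}. Springer.
\item van der Laan, M. J. and Robins, J. M. (2003). \textit{Unified Methods for Censored Longitudinal Data and Causality}. Springer.
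\end{list}

\end{document}
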